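# Generalized Correlation Regression with Unbounded Cluster Sizes: Sharp Condition-Number Thresholds for Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized correlation regression models the off-diagonal entries of the logarithm of a correlation matrix as linear functions of covariates. For non-Gaussian clustered responses, its existing theory assumes bounded cluster sizes, a fixed number of parameters, and known mean and scale parameters.

We remove all three restrictions. Let $n$ be the number of clusters, $q$ the number of estimated parameters, and $\kappa$ the largest condition number of the correlation matrices. Under moment, leverage and nondegeneracy conditions, and with no bound on cluster size, Wald inference is valid if $\kappa q^2=o(n)$ when the margins are known, and if $\kappa^3q^2=o(n)$ when they are estimated. The first condition is sharp jointly in $\kappa$ and $q$, and the exponent of $\kappa$ in the second is sharp. At $\kappa\asymp n$ there is a two-parameter model in which no estimator is locally uniformly normal with the efficient covariance. The proofs rest on a dimension-free bound for the radius of analyticity of the inverse generalized $z$-transformation.

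*Keywords:* Clustered data; Correlation regression; Generalized $z$-transformation; Diverging dimension; Sandwich estimator

## 1 Introduction

### 1.1 Background and Overview

In many clustered and longitudinal studies, the dependence between responses is itself the object of interest. The generalized correlation regression (GCR) of Wang, Leng and Tang (2025), hereafter WLT, keeps a generalized linear model for each response and regresses the off-diagonal entries of $\log R_i$ on pairwise covariates. Here $R_i$ is the correlation matrix of cluster $i$.

The main theoretical result of WLT, Theorem 3 of their Supplementary Material, shows that the Gaussian pseudo-likelihood estimator of the correlation parameter $\alpha$ is strongly consistent and asymptotically normal. It treats the mean parameter $\beta$ and the scale $\phi$ as known. It also assumes bounded cluster sizes, fixed dimensions and a compact parameter space. This leaves three questions, the second of which WLT raise themselves:

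1. **Estimated margins:** What is the distribution of the estimator when $\beta$ and $\phi$ are estimated?
2. **Large clusters and many covariates:** When does normality survive as cluster sizes and dimensions grow?
3. **Limits of inference:** Where does it fail, and can another estimator avoid the failure?

The main obstacle is that the map from $\alpha$ to $R_i$ is defined only implicitly. Compactness bounds its derivatives but does not show how the bounds depend on the cluster.

### 1.2 Existing Methods

Archakov and Hansen (2021) introduced the generalized $z$-transformation. Hu et al. (2024) built a regression model on it and proved joint asymptotic normality for Gaussian responses, with bounded clusters and fixed dimensions. Zwiernik (2025) studied a convex Bregman estimator under linear restrictions on transformed covariance matrices, with finite-sample bounds for independent, identically distributed Gaussian vectors. Archakov and Hansen (2026a) examined the sampling behavior of the transformed sample correlation matrix. Archakov and Hansen (2026b) showed that the inverse transformation is real analytic, and that the Newton system for computing it is no worse conditioned than the correlation matrix. Our Lemma 1 gives an explicit radius of analyticity in the Fisher metric.

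For generalized estimating equations (GEE), Xie and Yang (2003) allow large clusters and Wang (2011) allows many covariates, both for the mean parameter. Sandwich formulas for stacked mean and association equations go back to Prentice (1988) and Yan and Fine (2004), and ours has that form. The barrier $q^2=o(n)$ is familiar for other smooth estimators (Portnoy, 1988; Gauss and Nagler, 2024; Lin et al., 2024).

Closest in scope is Tho, Hui and Zou (2024), who treat non-Gaussian responses with a correlation matrix that is linear in its parameters and with response-specific mean coefficients. They require cluster size $o(n^{1/2})$, a fixed number of correlation parameters, and known dispersions.

### 1.3 Our Contributions

Theorem 1 gives a linear expansion with an explicit remainder, a central limit theorem, and a consistent covariance estimator for the full GCR procedure. When the moment constant defined below is bounded and cluster leverages are of order $q/n$, our growth conditions are as follows.

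| Margins | Sufficient condition | Sharpness |
|---|---|---|
| $\beta,\phi$ known, as in WLT | $\kappa q^2=o(n)$ | Jointly in $\kappa$ and $q$ |
| $\beta$ by GEE, $\phi$ by Pearson residuals | $\kappa^3q^2=o(n)$ | In the exponent of $\kappa$ |
| $\beta$ by GEE, $\phi$ by pseudo-likelihood, constant variance function | $\kappa q^2=o(n)$ | Not claimed |

We also identify the estimator with a global maximizer under a tail condition. An example shows that ignoring the estimation of $\phi$ can drive the coverage of a Wald interval to zero.

Section 2 defines the estimator, Section 3 states the theory, and Section 4 gives the examples and sharpness results. Section 5 discusses limitations. Proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 Model Settings

Let $y_i\in\mathbb R^{m_i}$, $i=1,\dots,n$, be independent, and put $N=\sum_im_i$. Covariates are nonrandom. Cluster sizes, dimensions, covariates and true regression coefficients may all depend on $n$. The model is
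$$
\mathbb E(y_{ij})=\mu(x_{ij}^\top\beta),\qquad \operatorname{Var}(y_{ij})=\phi V(x_{ij}^\top\beta),\qquad \operatorname{corr}(y_i)=R_i(\alpha)=f^{-1}(W_i\alpha), \tag{1}
$$
with $\beta\in\mathbb R^p$ and $\alpha\in\mathbb R^d$. The map $f(R)=\operatorname{vecl}(\log R)$ lists the entries of $\log R$ below the diagonal. It is a bijection from the positive definite $m\times m$ correlation matrices onto $\mathbb R^{m(m-1)/2}$ (Archakov and Hansen, 2021).

Write $\tau=\log\phi$ and $\theta=(\beta,\tau,\alpha)$, with true value $\theta_0$. Let $\mu_i$ be the mean vector and $A_i$ the diagonal matrix of variances. Set $\nu_i=A_i^{-1/2}(y_i-\mu_i)$ and $D_i=A_i^{-1/2}\partial\mu_i/\partial\beta^\top$. The pseudo-log-likelihood is $\mathrm{pl}=\sum_i\mathrm{pl}_i$, where
$$
\mathrm{pl}_i=-\tfrac12\big(\log|A_i|+\log|R_i|+\nu_i^\top R_i^{-1}\nu_i\big).
$$
The algorithm of WLT solves
$$
\sum_iS_i(\theta)+\begin{pmatrix}0\\p\\0\end{pmatrix}=0,\qquad
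S_i(\theta)=\begin{pmatrix}D_i^\top R_i^{-1}\nu_i\\ \nu_i^\top\nu_i-m_i\\ \partial\,\mathrm{pl}_i/\partial\alpha\end{pmatrix}. \tag{2}
$$
The three blocks are the GEE, the Pearson equation and the pseudo-score.

If $\beta$ or $\phi$ is known, its block is deleted throughout, and $p=0$ when $\beta$ is known. We write $q$ for the number of estimated parameters. From now on, quantities without an argument are evaluated at $\theta_0$.

### 2.2 Leverage and the Plug-in Effect

Let $\lambda_i$ and $\kappa_i$ be the smallest eigenvalue and the condition number of $R_i$, and let $\kappa=\max_i\kappa_i$. With $\dot R_{ik}=\partial R_i/\partial\alpha_k$ and $c_{ij}=(\log V)'(x_{ij}^\top\beta_0)$, define
$$
H_{1i}=D_i^\top R_i^{-1}D_i,\qquad (H_{2i})_{kl}=\tfrac12\operatorname{tr}(R_i^{-1}\dot R_{ik}R_i^{-1}\dot R_{il}),\qquad G_i=\lambda_i^{-1}\sum_jc_{ij}^2x_{ij}x_{ij}^\top,
$$
$$
P_i=\operatorname{diag}(H_{1i}+G_i,\ m_i,\ H_{2i}),\qquad Q_i=\operatorname{diag}(H_{1i},\ \|R_i\|_F^2,\ H_{2i}).
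$$
Their sums over $i$ are $H_1,H_2,G,P,Q$. The matrix $P$ scales the parameter and $Q$ scales the equations. Put
$$
h_i=\operatorname{tr}(P^{-1}P_i+Q^{-1}Q_i),\qquad \omega=\max_i\kappa_ih_i,\qquad \chi=1+\lambda_{\max}(H_1^{-1}G)+\frac1N\sum_i\|R_i\|_F^2. \tag{3}
$$
The *leverages* $h_i$ sum to $2q$. The *plug-in factor* $\chi$ measures the effect of estimating the margins. Its second term is omitted if $\beta$ is known, and its third if $\phi$ is known. Lemma 2 shows that $\chi=O(\kappa)$.

Let $\pi_{ij}\in\mathbb R^d$ have entries $(R_i^{-1}\dot R_{ik})_{jj}/2$. The negative expected Jacobian of (2) is
$$
J=\begin{pmatrix}H_1&0&0\\ \sum_{i,j}c_{ij}x_{ij}^\top&N&0\\ \sum_{i,j}c_{ij}\pi_{ij}x_{ij}^\top&\sum_{i,j}\pi_{ij}&H_2\end{pmatrix}. \tag{4}
$$
Set $\Sigma=\sum_i\operatorname{Var}(S_i)$ and $\Omega=J^{-1}\Sigma J^{-\top}$. Given a solution $\hat\theta$, define $\hat\Omega$ by replacing $J$ with $-\sum_i\partial S_i(\hat\theta)/\partial\theta^\top$ and $\Sigma$ with $\sum_iS_i(\hat\theta)S_i(\hat\theta)^\top$.

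## 3 Theory

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_r$ for the $L^r$ norm. The letters $c,C$ denote positive constants that do not depend on $n$, the dimensions or the cluster sizes. Let $\varepsilon_i=R_i^{-1/2}\nu_i$.

### 3.1 Asymptotic Property

**Regularity conditions.**

- **(C1)** Model (1) holds and $\sum_iW_i^\top W_i$ is nonsingular. If $\beta$ is estimated, then $\sum_{i,j}x_{ij}x_{ij}^\top$ is nonsingular, $\phi_0$ is fixed, and all $x_{ij}^\top\beta_0$ lie in a fixed compact interval near which $\mu$ and $V$ are real analytic with $\mu'\ne0$ and $V>0$.
- **(C2)** For some $K=K_n\ge1$, all $i$, all vectors $a$ and all symmetric matrices $Z$,
$$\|a^\top\varepsilon_i+\varepsilon_i^\top Z\varepsilon_i-\operatorname{tr}Z\|_4\le K^{1/2}(\|a\|+\|Z\|_F).$$
- **(C3)** $\Sigma\succeq cQ$.

The smoothness in (C1) holds for the Gaussian, Poisson, Bernoulli and gamma models of WLT. Condition (C3) is the counterpart of their nondegeneracy condition (B2). It holds automatically for Gaussian clusters, where $\Sigma=\operatorname{diag}(H_1,2\sum_i\|R_i\|_F^2,H_2)$ because $\operatorname{tr}\dot R_{ik}=0$.

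The constant $K$ may diverge. By Lemma 3 it is bounded for Gaussian clusters. If the $\nu_{ij}$ have bounded eighth moments, then $K=O\{\max_i(m_i/\lambda_i)^2\}$ for every joint distribution. If each cluster also has a dependency graph of bounded degree, then $K=O(\max_i\lambda_i^{-2})$, whatever the cluster sizes.

**Asymptotic behavior of $\hat\theta$.**

**Theorem 1.** *Assume (C1), (C2) and*
$$
\delta_n:=K\chi(q\omega)^{1/2}\to0. \tag{5}
$$
*There is a constant $c_0>0$ such that, with probability tending to one, (2) has exactly one solution $\hat\theta$ in*
$$\Theta_n=\{\theta:\|P^{1/2}(\theta-\theta_0)\|\le c_0(\chi\omega)^{-1/2}\}.$$
*It satisfies $\|P^{1/2}(\hat\theta-\theta_0)\|^2=O_p(K\chi q)$ and*
$$
\Big\|Q^{-1/2}\Big\{J(\hat\theta-\theta_0)-\sum_iS_i\Big\}\Big\|=O_p(\delta_n). \tag{6}
$$
*If (C3) also holds, then for every nonrandom sequence $a_n\ne0$,*
$$
\frac{a_n^\top(\hat\theta-\theta_0)}{(a_n^\top\Omega a_n)^{1/2}}\overset d\to\mathrm N(0,1),\qquad\text{and}\qquad \sup_{a\ne0}\Big|\frac{a^\top\hat\Omega a}{a^\top\Omega a}-1\Big|=O_p(\delta_n). \tag{7}
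$$

By the Cramér–Wold device, Wald tests of any fixed number of linear restrictions are valid. If $K=O(1)$ and $\max_ih_i=O(q/n)$, then $\delta_n^2=O(\chi^2\kappa q^2/n)$. The cases $\chi=1$ and $\chi=O(\kappa)$ give the first two rows of the table in Section 1.3.

**Estimating the scale by pseudo-likelihood.** The last term of $\chi$ comes from the Pearson equation and can be avoided.

**Theorem 2.** *Take $\theta=(\beta,\phi,\alpha)$ and replace the Pearson equation by $\partial\,\mathrm{pl}/\partial\phi=0$, with $S_i$, $J$ and $\Sigma$ changed accordingly. Let $F_i$ be the Fisher information for $(\phi,\alpha)$ in the model $\mathrm N\{0,\phi R_i(\alpha)\}$. Then Theorem 1 holds with*
$$P_i=\operatorname{diag}(H_{1i}+G_i,F_i),\qquad Q_i=\operatorname{diag}(H_{1i},F_i),\qquad \chi=1+\lambda_{\max}(H_1^{-1}G).$$
*In particular, $\chi=1$ when $V$ is constant.*

### 3.2 Global Maximization

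To exclude distant maximizers we add a tail condition.

- **(C4)** For all $i$, all $a$ and all symmetric $Z$ with $\|Z\|\le1/K$,
$$\log\mathbb E\exp(a^\top\varepsilon_i+\varepsilon_i^\top Z\varepsilon_i-\operatorname{tr}Z)\le K(\|a\|^2+\|Z\|_F^2).$$

Lemma 3 verifies (C4), with a suitable $K$, for Gaussian clusters and for bounded standardized responses.

**Theorem 3.** *Assume (C1), (C2), (C4) and $\delta_n\log N\to0$. Suppose $\min_i\lambda_i\ge2N^{-b_0}$ for a fixed $b_0>0$. With probability tending to one, the estimator $\hat\alpha$ of Theorem 1 is the unique maximizer of $\mathrm{pl}(\hat\beta,\hat\tau,\cdot)$ over*
$$\mathcal A_n=\{\alpha\in\mathbb R^d:\lambda_{\min}\{R_i(\alpha)\}\ge N^{-b_0}\text{ for all }i\}.$$

**The bounded case.** Suppose the margins are known and conditions (A1)–(A3) and (B2) of WLT hold. These require a correct model, fixed dimensions, bounded covariates and clusters, an interior true value in a compact parameter space, and a positive definite limit for $\Sigma/n$. Then $K$, $\kappa$ and $\|H_{2i}\|$ are bounded, and $cnI\preceq\Sigma\preceq CKH_2$. Hence (C3) holds, $\delta_n=O(n^{-1/2})$, and $\Theta_n$ contains a fixed neighborhood of $\alpha_0$.

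On the compact parameter space, Lemma 1(c) gives $n^{-1}\mathbb E\{\mathrm{pl}(\alpha_0)-\mathrm{pl}(\alpha)\}\ge c\|\alpha-\alpha_0\|^2$. The uniform strong law used by WLT then makes their maximizer strongly consistent, so it equals $\hat\alpha$ with probability tending to one. Their result is thus recovered without (C4) and without their conditions (B1) and (B3).

## 4 Analysis of Two Clustered Designs

### 4.1 Exchangeable Clusters

Consider Gaussian clusters of size $m$ with common correlation $\varrho$, and estimate $\phi$ by Pearson residuals. Parametrize the model by $m$ times the common off-diagonal entry of $\log R_i$. Differentiating the two eigenvalues of $R_i$ gives
$$
H_2=\frac{n(m-1)\{1+(m-1)\varrho^2\}}{2m},\qquad J_{\alpha\tau}=-\frac{n(m-1)\varrho}2,\qquad \Omega_{\tau\tau}=\frac{2\{1+(m-1)\varrho^2\}}{nm}.
$$
Therefore
$$
\Omega_{\alpha\alpha}=H_2^{-1}+H_2^{-2}J_{\alpha\tau}^2\Omega_{\tau\tau}=\{1+(m-1)\varrho^2\}H_2^{-1}.
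$$
The known-scale variance $H_2^{-1}$ is too small whenever $\varrho\ne0$, even for bounded clusters. This is consistent with the coverages of 90.9% to 92.3% that WLT report for the correlation intercept in their Gaussian simulation. If $\varrho\in(0,1)$ is fixed and $m\to\infty$ with $m^3=o(n)$, intervals based on $H_2^{-1}$ have coverage tending to zero, while those based on $\hat\Omega$ remain valid.

### 4.2 Two Families per Cluster

Now let each cluster contain two families of equal size. Give $\log R_i$ one off-diagonal value within families and another between them. This is the nested structure that WLT fit to their prenatal care data.

**Theorem 4.** *Let $\kappa=\kappa_n\to\infty$ be integers. In each case below there is a Gaussian design with known zero mean, $\kappa_i=\kappa$ for all $i$, and $\max_ih_i=O(q/n)$, which satisfies (C1)–(C4) with bounded $K$ and has the stated property.*

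*(a) Let $\phi$ be known, let $d/2$ be an integer dividing $n$, and let $\kappa d^2/n\to c_*\in(0,\infty)$. Then the normal limit in (7) fails for a contrast of the global maximizer of $\mathrm{pl}$. If $d\to\infty$, the limit is $\mathrm N(-\sqrt{c_*}/8,\,1)$.*

*(b) In (a), let $d=2$. No estimator $\tilde\alpha_n$ satisfies*
$$H_2(\alpha_n)^{1/2}(\tilde\alpha_n-\alpha_n)\overset d\to\mathrm N(0,I)$$
*under every parameter sequence $\alpha_n$ with $\|H_2^{1/2}(\alpha_n-\alpha_0)\|=O(1)$.*

*(c) Let $\phi$ be estimated by Pearson residuals, with $d=2$, $n$ even and $\kappa^3\asymp n$. Then no sequence of solutions of (2) has the normal limit in (7) for all contrasts.*

The mechanism is parameter-effects curvature in the sense of Bates and Watts (1980). The unit diagonal turns a second-order error in a weakly determined direction into an error in a precisely determined one.

## 5 Discussion

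Cluster size affects the validity of Wald inference in GCR only through conditioning, leverage and the moments of quadratic forms. The estimation of the margins must be reflected in the standard errors, and it can reduce the admissible condition number from order $n$ to order $n^{1/3}$.

The sharpness results are worst-case statements, so particular designs may tolerate larger $\kappa$. We do not claim that the dependence on $K$ is optimal. Theorem 1 covers Poisson and gamma responses, but these do not satisfy (C4), so for them the result with growing clusters concerns the unique root in $\Theta_n$. Finally, (5) requires small leverages and does not cover a fixed number of very large clusters.

# Supplementary Material

For a positive semidefinite matrix $M$ and a complex vector $v$, write $\|v\|_M=(v^*Mv)^{1/2}$. The symbol $\top$ denotes transposition without conjugation.

## A Preliminary Calculations

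### A.1 The Inverse Transformation

**Lemma 1.** *Let $R$ be a positive definite correlation matrix of any size, with condition number $\kappa$. For real $w$ and $t>-1$, put*
$$\Delta(w,t)=(1+t)R^{-1/2}f^{-1}\{f(R)+w\}R^{-1/2}-I,$$
*and let $Y(w,t)$ be its linear part at zero. Then:*

*(a) $\sqrt2\|w\|\le\|Y(w,0)\|_F\le\sqrt2\kappa\|w\|$.*

*(b) $\Delta$ extends holomorphically to all complex $(w,t)$ with $\|Y(w,t)\|_F<1/(32\sqrt\kappa)$. There it is symmetric and $\|\Delta\|_F\le2\|Y\|_F$.*

*(c) For all real $w$ and $t>-1$, $\|\Delta\|_F\ge\frac12\min(\|Y\|_F,\kappa^{-1/2})$.*

The inner product used below is a form of the Bogoliubov inner product (Petz and Tóth, 1993). The orthogonality it gives is the infinitesimal version of the mixed parametrization in Zwiernik (2025). The lower bound in (a) comes from the exponential metric increasing property (Bhatia, 2003).

*Proof.* Let $e_a$ be orthonormal eigenvectors of $R$ with eigenvalues $\sigma_a$, and write $X_{ab}=e_a^\top Xe_b$. The word "diagonal" always refers to the original basis. The logarithmic mean $L_{ab}$ is defined by
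$$L_{ab}^{-1}=\int_0^\infty\frac{ds}{(\sigma_a+s)(\sigma_b+s)},$$
and lies between $(\sigma_a\sigma_b)^{1/2}$ and $\max(\sigma_a,\sigma_b)$. Let $\mathcal K$ multiply $X_{ab}$ by $L_{ab}/(\sigma_a\sigma_b)^{1/2}\in[1,\sqrt\kappa]$. Among complex symmetric matrices define
$$
\mathcal T=\{X:R^{1/2}XR^{1/2}\text{ has zero diagonal}\},\qquad \mathcal D=\{\mathcal KZ:Z\text{ diagonal}\}.
$$
For the inner product $\langle X,X'\rangle=\sum_{a,b}(\sigma_a\sigma_b/L_{ab})X_{ab}\overline{X'_{ab}}$ we have $\langle X,\mathcal KZ\rangle=\operatorname{tr}(R^{1/2}XR^{1/2}\bar Z)$. Thus $\mathcal T$ and $\mathcal D$ are orthogonal complements. The weights lie between the extreme eigenvalues of $R$. Hence the projection $\Pi$ onto $\mathcal T$ along $\mathcal D$ satisfies $\|\Pi X\|_F\le\sqrt\kappa\|X\|_F$. Also $\Pi I=0$, because $I=\mathcal KI$.

For symmetric $X$ with $\|X\|_F\le1/2$, put $U_s=R(R+sI)^{-1}$ and
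$$
\mathcal N(X)_{ab}=\int_0^\infty\{XU_s(I+XU_s)^{-1}X\}_{ab}\,\frac{L_{ab}\,ds}{(\sigma_a+s)(\sigma_b+s)}.
$$
This matrix is symmetric and holomorphic in $X$. Each entry is an average of numbers of modulus at most $2\|Xe_a\|\|Xe_b\|$, so
$$
\|\mathcal N(X)\|_F\le2\|X\|_F^2. \tag{A.1}
$$
For real $X$, let $R'=R^{1/2}(I+X)R^{1/2}$ and $T_s=R^{1/2}(R+sI)^{-1}$. The Woodbury identity gives
$$(R+sI)^{-1}-(R'+sI)^{-1}=T_s\{X-XU_s(I+XU_s)^{-1}X\}T_s.$$
Integrating over $s>0$ yields $\mathcal K(\log R'-\log R)=X-\mathcal N(X)$.

Let $W$ be symmetric with zero diagonal and $\operatorname{vecl}W=w$. Then $R'=(1+t)f^{-1}\{f(R)+w\}$ if and only if $X-tI\in\mathcal T$ and $X-\mathcal N(X)-\mathcal KW\in\mathcal D$. Together these conditions are equivalent to
$$
X=Y+\Pi\mathcal N(X),\qquad Y=tI+\Pi\mathcal KW. \tag{A.2}
$$

Put $r=1/(16\sqrt\kappa)$. By (A.1) and Cauchy's estimate, $\mathcal N$ is $8r$-Lipschitz on $\|X\|_F\le r$, so $\Pi\mathcal N$ is $1/2$-Lipschitz there. For $\|Y\|_F<r/2$, the iterates of (A.2) started at zero converge uniformly to a solution with $\|X\|_F\le2\|Y\|_F$. This solution is holomorphic in $(w,t)$, is real for real arguments, and has linear part $Y$. This proves (b).

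For (a), write $\Pi\mathcal KW=\mathcal K(W+Z)$ with $Z$ diagonal. Its norm is at least $\|W+Z\|_F\ge\sqrt2\|w\|$. The upper bound follows from the norms of $\Pi$ and $\mathcal K$.

For (c), if $\|\Delta\|_F\le1/(2\sqrt\kappa)$, then $\Delta$ solves (A.2), and (A.1) gives $\|Y\|_F\le2\|\Delta\|_F$. ∎

### A.2 The Estimating Functions

**Lemma 2.** *Assume (C1) and (C2). On $\{\vartheta\in\mathbb C^q:\|\vartheta\|_{P_i}<c\kappa_i^{-1/2}\}$, the function $S_i(\theta_0+\vartheta)$ extends to a quadratic polynomial in $\varepsilon_i$ with holomorphic coefficients, and*
$$
\|v^\top S_i(\theta_0+\vartheta)\|_4\le CK^{1/2}\|v\|_{Q_i},\qquad |\mathbb E\,v^\top S_i(\theta_0+\vartheta)|\le C\|v\|_{Q_i}\|\vartheta\|_{P_i}. \tag{A.3}
$$
*Moreover, (4) holds, $\|P^{1/2}J^{-1}Q^{1/2}\|\le C\chi^{1/2}$, and $\chi\le C\kappa$.*

*Proof.* The matrices $P$ and $Q$ are nonsingular by (C1) and Lemma 1(a). Write $R=R_i$, $\eta_j=x_{ij}^\top\beta_0$, $z_j=x_{ij}^\top\vartheta_\beta$ and $a=\|\vartheta_\beta\|_{H_{1i}}=\|R^{-1/2}D_i\vartheta_\beta\|$.

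The $j$th entry of $D_i\vartheta_\beta$ has modulus comparable to $|z_j|$, and the rows of $R^{1/2}$ have unit length. Hence $\max_j|z_j|\le Ca$ and $\|z\|\le C\|R\|^{1/2}a$. The second bound gives $G_i\preceq C\kappa_iH_{1i}$. Since $\|R\|_F^2\le\kappa_im_i$, we obtain $\chi\le C\kappa$. On the stated domain, the two bounds also give
$$
\lambda_i^{-1/2}\Big(\sum_j|z_j|^4\Big)^{1/2}\le C\kappa_i^{1/2}a^2\le Ca. \tag{A.4}
$$

The functions $\mu$ and $\log V$ extend holomorphically, with bounded second derivatives, to a fixed complex neighborhood of the interval in (C1). Define
$$
b=R^{-1/2}A_i^{-1/2}\{\mu_i(\beta_0+\vartheta_\beta)-\mu_i\},\qquad
E=\tfrac12\vartheta_\tau I+\tfrac12R^{-1/2}\operatorname{diag}\Big\{\log\frac{V(\eta_j+z_j)}{V(\eta_j)}\Big\}R^{1/2}.
$$
Let $M=\exp(-E)$, $\Delta=\Delta(W_i\vartheta_\alpha,0)$ and $B=(I+\Delta)^{-1}$. For diagonal $Z$ we have $\|R^{-1/2}ZR^{1/2}\|_F\le\lambda_i^{-1/2}\|Z\|_F$. Taylor's formula, (A.4) and Lemma 1(b) therefore give
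$$
\|b\|\le C\|\vartheta_\beta\|_{H_{1i}},\qquad \|M-I\|_F\le C\|\vartheta\|_{P_i},\qquad \|\Delta\|_F\le C\|\vartheta_\alpha\|_{H_{2i}}. \tag{A.5}
$$
Let a dot denote differentiation in direction $v$. After halving $c$, Cauchy's estimate gives $\|\dot b\|\le C\|v_\beta\|_{H_{1i}}$ and $\|\dot\Delta\|_F\le C\|v_\alpha\|_{H_{2i}}$.

The whitened residual is $\tilde\varepsilon=R^{-1/2}\nu_i(\theta_0+\vartheta)=M(\varepsilon_i-b)$. Substitution in (2) yields
$$
v^\top S_i(\theta_0+\vartheta)=(M\dot b)^\top B\tilde\varepsilon+v_\tau\operatorname{tr}\{R(\tilde\varepsilon\tilde\varepsilon^\top-I)\}+\tfrac12\operatorname{tr}\{B\dot\Delta B(\tilde\varepsilon\tilde\varepsilon^\top-I-\Delta)\}. \tag{A.6}
$$
By (A.5), $\|\mathbb E\tilde\varepsilon\|$ and $\|\mathbb E\tilde\varepsilon\tilde\varepsilon^\top-I\|_F$ are at most $C\|\vartheta\|_{P_i}$. This proves the second bound in (A.3). The linear and quadratic coefficients of (A.6) in $\varepsilon_i$ have Euclidean and Frobenius norms at most $C\|v\|_{Q_i}$. Applying (C2) to real and imaginary parts proves the first bound.

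Let $E_1$ be the linear part of $E$. The part of the expectation of (A.6) that is linear in $\vartheta$ is
$$
-v_\beta^\top H_{1i}\vartheta_\beta-v_\tau\sum_j(\vartheta_\tau+c_{ij}z_j)-\operatorname{tr}\{Y(W_iv_\alpha,0)E_1\}-v_\alpha^\top H_{2i}\vartheta_\alpha.
$$
The trace equals $\sum_jv_\alpha^\top\pi_{ij}(\vartheta_\tau+c_{ij}z_j)$, which gives (4). Its modulus is at most $C\|v_\alpha\|_{H_{2i}}(m_i^{1/2}|\vartheta_\tau|+\|\vartheta_\beta\|_{G_i})$.

Suppose $\|Q^{-1/2}Jw\|\le1$. The first block row gives $\|w_\beta\|_{H_1}\le1$, and so $\|w_\beta\|_G\le\chi^{1/2}$. By Cauchy–Schwarz and $\lambda_i\le1$, the other two rows give
$$
N^{1/2}|w_\tau|\le\chi^{1/2}+\|w_\beta\|_G,\qquad \|w_\alpha\|_{H_2}\le1+C(N^{1/2}|w_\tau|+\|w_\beta\|_G).
$$
Thus $\|w\|_P\le C\chi^{1/2}$. ∎

### A.3 The Moment Constant

**Lemma 3.** *(a) Gaussian clusters satisfy (C2) and (C4) with an absolute constant $K$.*

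*(b) If $\mathbb E\nu_{ij}^8\le C$, then (C2) holds with $K=C\max_i(m_i/\lambda_i)^2$. If $|\nu_{ij}|\le C$, so does (C4).*

*(c) Suppose $\mathbb E\nu_{ij}^8\le C$. Suppose also that each cluster carries a graph of uniformly bounded degree such that disjoint sets of responses with no edge between them are independent. Then (C2) holds with $K=C\max_i\lambda_i^{-2}$.*

*Proof.* Consider first independent centered blocks $z_k$ of bounded size with bounded eighth moments. A centered linear-quadratic form in them is a sum of martingale differences
$$d_k=a_k^\top z_k+z_k^\top Z_{kk}z_k-\mathbb Ez_k^\top Z_{kk}z_k+2z_k^\top\sum_{l<k}Z_{kl}z_l.$$
Burkholder's inequality gives $\|\sum_kd_k\|_4^2\le C\sum_k\|d_k\|_4^2$. Applying it again to the inner sum bounds this by $C(\|a\|^2+\|Z\|_F^2)$. This proves (C2) in (a), and (C4) follows from the Gaussian moment generating function.

For (c), use boundedly many colors so that vertices within distance two have different colors. The union of any two color classes splits into independent blocks of size at most two. Apply the preceding bound to each pair of classes, for the form in $\nu_i$ with coefficients $R_i^{-1/2}a$ and $R_i^{-1/2}ZR_i^{-1/2}$.

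For (b), use $|a^\top\varepsilon_i+\varepsilon_i^\top Z\varepsilon_i|\le(\|a\|+\|Z\|_F)(1+\|\nu_i\|^2/\lambda_i)$. Minkowski's inequality gives (C2), and Hoeffding's lemma gives (C4). ∎

## B Proofs of the Theorems

### B.1 Proof of Theorem 1

Normalize by putting
$$\psi_i(u)=Q^{-1/2}S_i(\theta_0+P^{-1/2}u),\qquad \bar\psi_i=\mathbb E\psi_i,\qquad \bar J=Q^{-1/2}JP^{-1/2}.$$
Define seminorms by $|u|_i^2=u^*(P^{-1/2}P_iP^{-1/2}+Q^{-1/2}Q_iQ^{-1/2})u$. Then $\sum_i|u|_i^2=2\|u\|^2$ and $|u|_i^2\le h_i\|u\|^2$. The sum of $|u|_i^2$ over an orthonormal basis is $h_i$. We use repeatedly that
$$
\sum_i\kappa_ih_i^2\le2q\omega,\qquad h_i\le\omega\le\delta_n^2\le1,
$$
the last inequality holding for large $n$.

Let $\Psi$ be $\sum_i\psi_i$ plus the normalized constant vector from (2). That vector has norm at most $p/\sqrt N\le\delta_n$, since $\omega\ge2q/n$. By Lemma 2, $\|\bar J^{-1}\|\le C\chi^{1/2}$, and on $|u|_i<r_i:=c\kappa_i^{-1/2}$,
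$$
\|v^\top\psi_i(u)\|_4\le CK^{1/2}|v|_i,\qquad |v^\top\bar\psi_i(u)|\le C|v|_i|u|_i. \tag{B.1}
$$

**Step 1: Uniform derivative bounds.** Expand $\psi_i(u)=\sum_{k\ge0}\psi_{ik}[u,\dots,u]$, with $\psi_{ik}$ symmetric and $k$-linear. Apply Cauchy's formula to $\psi_i(\sum_lz_lw_l)$ on the circles $|z_l|=r_i/(2k|w_l|_i)$, with arbitrarily large radius if $|w_l|_i=0$. Since $k^k/k!\le\mathrm e^k$,
$$
\|v^\top\psi_{ik}[w_1,\dots,w_k]\|_4\le CK^{1/2}(2\mathrm e/r_i)^k|v|_i\prod_l|w_l|_i.
$$
By Minkowski's inequality, taking the root sum of squares over an orthonormal basis in any argument replaces its seminorm by $h_i^{1/2}$.

Choose $\rho=c_1\omega^{-1/2}$ with $2\mathrm e\rho h_i^{1/2}\le r_i/2$ for all $i$. Summing the differentiated series gives
$$
\Big\|\sup_{\|u\|\le\rho}|v^\top\nabla\psi_i(u)w|\Big\|_4\le C(K\kappa_i)^{1/2}|v|_i|w|_i. \tag{B.2}
$$
Using independence in each Taylor coefficient gives
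$$
\Big\|\sup_{\|u\|\le\rho}\Big\|\sum_i\nabla(\psi_i-\bar\psi_i)(u)\Big\|_F\Big\|_2\le\sum_{k\ge1}k\rho^{k-1}\Big\{CK\sum_i(2\mathrm e/r_i)^{2k}h_i^{k+1}\Big\}^{1/2}\le C(Kq\omega)^{1/2}.
$$
The second part of (B.1) and Cauchy's estimate give $|v^\top\nabla^2\bar\psi_i(u)[w,w']|\le C\kappa_i^{1/2}|v|_i|w|_i|w'|_i$ for $|u|_i\le r_i/2$. Hence, uniformly on $\|u\|\le\rho$,
$$
\|\nabla\Psi(u)+\bar J\|\le C\omega^{1/2}\|u\|+O_p\{(Kq\omega)^{1/2}\}, \tag{B.3}
$$
$$
\Big\|\sum_i\bar\psi_i(u)+\bar Ju\Big\|\le C\Big(\sum_i\kappa_i|u|_i^4\Big)^{1/2}. \tag{B.4}
$$

All vectors are real from here on. Define the random seminorm
$$\ell_i(w)=\sup_{\|u\|\le\rho}\{\|\nabla\psi_i(u)w\|+\|\nabla\bar\psi_i(u)w\|\}.$$
Define $\ell_i^*(w)$ likewise with transposed Jacobians, and $\Gamma_i$ with the Frobenius norms of the Jacobians. These depend only on $y_i$, and (B.2) gives
$$
\|\ell_i(w)\|_4+\|\ell_i^*(w)\|_4\le C(K\kappa_ih_i)^{1/2}|w|_i,\qquad \|\Gamma_i\|_4\le C(K\kappa_i)^{1/2}h_i. \tag{B.5}
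$$

**Step 2: The linear term nearly solves the equation.** Put $\xi_i=\bar J^{-1}\psi_i(0)$, $\xi=\sum_i\xi_i$ and $s^2=K\chi$. We show that
$$\|\Psi(\xi)\|=O_p(\delta_n). \tag{B.6}$$
Independence and (B.1) give $\|w^\top\xi\|_4\le Cs\|w\|$ and $\|\xi_i\|_4\le Csh_i^{1/2}$. It follows that $\|\xi\|_4\le Csq^{1/2}$ and $\big\||\xi|_i\big\|_4\le Csh_i^{1/2}$. The same bounds hold for $\xi-\xi_i$. In particular $\|\xi\|=o_p(\rho)$, and the right side of (B.4) is $O_p(\delta_n)$ at $u=\xi$.

Since $\sum_i\psi_i(0)=\bar J\xi$, it remains to bound $\sum_ig_i(\xi)$, where
$$
g_i(u)=\min\{1,(2-2\|u\|/\rho)_+\}\,\{\psi_i(u)-\psi_i(0)-\bar\psi_i(u)\},
$$
taken to be zero for $\|u\|\ge\rho$. For fixed $u$, $g_i(u)$ has mean zero and norm at most $\ell_i(u)$. For all $u,u'$,
$$
|v^\top\{g_i(u)-g_i(u')\}|\le3\ell_i^*(v)\|u-u'\|, \tag{B.7}
$$
$$
\|g_i(u)-g_i(u')\|\le\ell_i(u-u')+2\rho^{-1}\|u-u'\|\{\ell_i(u)+\ell_i(u')\}. \tag{B.8}
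$$

Let $b_i=Ks^2\kappa_ih_i^2$, so that $\sum_ib_i\le2\delta_n^2$. We have
$$\ell_i(\xi)\le\ell_i(\xi-\xi_i)+\Gamma_i\|\xi_i\|. \tag{B.9}$$
The vector $\xi-\xi_i$ is independent of $y_i$. By (B.5), the first term therefore has $L^4$ norm at most $Cb_i^{1/2}$. The second has $L^2$ norm at most $Cb_i^{1/2}$ and depends only on $y_i$. Hence
$$\mathbb E\,\ell_i(\xi)^2\le Cb_i. \tag{B.10}$$

Let $\mathbb E_i$ integrate out $y_i$ alone. Since $\mathbb E_ig_i(\xi-\xi_i)=0$, (B.7) gives $|v^\top\mathbb E_ig_i(\xi)|\le Cb_i^{1/2}|v|_i$ for every $v$ and every value of $\xi-\xi_i$. By Cauchy–Schwarz,
$$\Big\|\sum_i\mathbb E_ig_i(\xi)\Big\|\le C\delta_n.$$

For the centered part we use an argument of the type in Efron and Stein (1981). The operators $\mathsf D_i=1-\mathbb E_i$ are commuting orthogonal projections in $L^2$, so $\langle\mathsf D_iX,\mathsf D_jX'\rangle=\langle\mathsf D_i\mathsf D_jX,\mathsf D_i\mathsf D_jX'\rangle$. Consequently,
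$$
\mathbb E\Big\|\sum_i\mathsf D_ig_i(\xi)\Big\|^2\le\sum_i\mathbb E\|g_i(\xi)\|^2+\sum_{i\ne j}\mathbb E\|\mathsf D_jg_i(\xi)\|^2.
$$
The first sum is $O(\delta_n^2)$ by (B.10).

For the second sum, let $\xi'$ be $\xi$ with $y_j$ replaced by an independent copy. Then $2\mathbb E\|\mathsf D_jg_i(\xi)\|^2=\mathbb E\|g_i(\xi)-g_i(\xi')\|^2$. Apply (B.8), using Cauchy–Schwarz for the first term of (B.9) and independence for the second. This gives
$$
\mathbb E\|\mathsf D_jg_i(\xi)\|^2\le CK\kappa_ih_i\,\mathbb E|\xi_j|_i^2+C\rho^{-2}s^2h_jb_i.
$$
Because $\sum_j\mathbb E|\xi_j|_i^2\le Cs^2h_i$, the sum over $j$ is at most $Cb_i(1+s^2q\omega)\le Cb_i$. Summing over $i$ proves (B.6).

**Step 3: Existence and expansion.** Put $\rho_0=c_0(\chi\omega)^{-1/2}\le\rho$. For small enough $c_0$, (B.3) shows that with probability tending to one,
$$
\sup_{\|u\|\le\rho_0}\|\nabla\Psi(u)+\bar J\|\le\frac1{2\max(1,\|\bar J^{-1}\|)}. \tag{B.11}
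$$
On this ball the map $u\mapsto u+\bar J^{-1}\Psi(u)$ is then $1/2$-Lipschitz in the norm $\|\bar J\cdot\|$. So $\Psi$ has at most one zero there.

The set $\{u:\|\bar J(u-\xi)\|\le2\|\Psi(\xi)\|\}$ lies within distance $O_p(sq^{1/2}+\chi^{1/2}\delta_n)=o_p(\rho_0)$ of the origin. It is mapped into itself and therefore contains a zero $\hat u$. Together with (B.6), this proves the stated rate and (6).

**Step 4: Normality.** Assume (C3), and let $\bar\Sigma=Q^{-1/2}\Sigma Q^{-1/2}$, so that $cI\preceq\bar\Sigma\preceq CKI$. Scale $a_n$ so that $v=\bar J^{-\top}P^{-1/2}a_n$ has unit length. Then
$$a_n^\top(\hat\theta-\theta_0)=\sum_iv^\top\psi_i(0)+O_p(\delta_n),\qquad a_n^\top\Omega a_n=v^\top\bar\Sigma v\ge c.$$
Lyapunov's condition holds because $\sum_i\mathbb E\{v^\top\psi_i(0)\}^4\le CK^2\max_ih_i\to0$.

**Step 5: The covariance estimator.** By (B.1),
$$
\mathbb E\Big\|\sum_i\psi_i(0)\psi_i(0)^\top-\bar\Sigma\Big\|_F^2\le CK^2\sum_ih_i^2\le C\delta_n^2.
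$$
By (B.5), (B.10) and $\|\hat u-\xi\|=O_p(\chi^{1/2}\delta_n)$,
$$
\sum_i\|\psi_i(\hat u)-\psi_i(0)\|^2\le2\sum_i\ell_i(\xi)^2+2\|\hat u-\xi\|^2\sum_i\Gamma_i^2=O_p(\delta_n^2).
$$
The triangle inequality in $\mathbb R^n$ and (C3) now give
$$\sum_i\{w^\top\psi_i(\hat u)\}^2=\{1+O_p(\delta_n)\}\,w^\top\bar\Sigma w$$
uniformly in $w$.

By (B.3), $-\nabla\Psi(\hat u)=(I+F)\bar J$ with $\|F\|=O_p(K^{-1/2}\delta_n)$. For $v=\bar J^{-\top}P^{-1/2}a$ and $\hat v=(I+F)^{-\top}v$, we have $a^\top\hat\Omega a=\sum_i\{\hat v^\top\psi_i(\hat u)\}^2$. Moreover $\|\hat v-v\|_{\bar\Sigma}=O_p(\delta_n)\|v\|_{\bar\Sigma}$ uniformly in $a$. This proves (7). ∎

### B.2 Proof of Theorem 2

In the proof of Lemma 2, omit $\vartheta_\tau$ from $E$ and take $\Delta=\Delta(W_i\vartheta_\alpha,\phi/\phi_0-1)$. The linear part of $\Delta$ has squared Frobenius norm $2\|(\vartheta_\phi,\vartheta_\alpha)\|_{F_i}^2$. The sum $\sum_iF_i$ is nonsingular by (C1), Lemma 1(a) and the fact that $I\notin\mathcal T$.

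With $\tilde\varepsilon=M(\varepsilon_i-b)$, the new estimating function is (A.6) without its middle term. Thus (A.3) follows as before. The matrix $J$ is block triangular with diagonal blocks $H_1$ and $\sum_iF_i$. The contribution of cluster $i$ to the off-diagonal block is bounded, as a bilinear form, by $C\|(v_\phi,v_\alpha)\|_{F_i}\|\vartheta_\beta\|_{G_i}$. Hence $\|P^{1/2}J^{-1}Q^{1/2}\|\le C\chi^{1/2}$ with the new $\chi$. Section B.1 used only this bound and (A.3). ∎

### B.3 Proof of Theorem 3

Split $u=(u_1,u_2)$ into its marginal and correlation parts, and let $\rho_1^2=K\chi q\log N$. With probability tending to one, $\|\hat u_1\|\le\rho_1$. Since $\rho_0^2=c_0^2K^2\chi q/\delta_n^2$, we have $\rho_1^2\log N=o(\rho_0^2)$. Consider
$$\mathcal Z=\{u:\|u_1\|\le\rho_1,\ \|u_2\|\ge\rho_0/2,\ \alpha\in\mathcal A_n\}.$$
In the notation of Lemma 2, with $\Delta_i$ and $B_i=(I+\Delta_i)^{-1}$ defined for every real $\alpha$,
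$$
\Lambda(u):=2\{\mathrm{pl}(\beta,\tau,\alpha_0)-\mathrm{pl}(\beta,\tau,\alpha)\}=\sum_i\{\tilde\varepsilon_i^\top(B_i-I)\tilde\varepsilon_i-\log|B_i|\}.
$$
We show that $\Lambda>0$ on $\mathcal Z$ with probability tending to one.

**A fixed point of $\mathcal Z$.** The eigenvalues of $B_i$ are at most $N^{b_0+1}$. Let $T=2+2(b_0+1)\log N$, and define $Z_i=\min(B_i,T)-I$ by truncating eigenvalues. Put $d_i=\operatorname{tr}Z_i-\log|B_i|$.

For an eigenvalue $x\le T$, use $x-1-\log x\ge(x-1)^2/\{2\max(x,1)\}$. For $x>T$, use $T-1-\log x\ge T/2$. These give
$$
d_i\ge\|Z_i\|_F^2/(2T),\qquad d_i\ge c\min(\|\Delta_i\|_F^2,1).
$$
By Lemma 1(c),
$$\sum_id_i\ge c\sum_i\min(\|\alpha-\alpha_0\|_{H_{2i}}^2,\kappa_i^{-1}).$$
The last sum is nondecreasing along rays from $\alpha_0$ and equals $\rho_0^2/4$ when $\|u_2\|=\rho_0/2$. Thus $\sum_id_i\ge c\rho_0^2$ on $\mathcal Z$.

The $i$th term of $\Lambda$ is at least $d_i+\tilde\varepsilon_i^\top Z_i\tilde\varepsilon_i-\operatorname{tr}Z_i$. By (A.5),
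$$
|\mathbb E\tilde\varepsilon_i^\top Z_i\tilde\varepsilon_i-\operatorname{tr}Z_i|\le C\|Z_i\|_F|(u_1,0)|_i\le d_i/4+CT|(u_1,0)|_i^2.
$$
As a form in $\varepsilon_i$, the centered part has coefficients of Euclidean and Frobenius norm at most $C\|Z_i\|_F$. Its matrix coefficient has operator norm at most $CT$. Take $z=c/(KT)$ with $c$ small. By (C4), its moment generating function at $-z$ is at most $\exp(zd_i/4)$. Markov's inequality gives, for large $n$,
$$
\Pr\{\Lambda(u)\le1\}\le\exp\Big\{z\Big(1-\tfrac12\sum_id_i+CT\rho_1^2\Big)\Big\}\le\exp\Big(-\frac{cq}{\delta_n^2\log N}\Big). \tag{B.12}
$$

**A net.** Use the distance $\|u_1-u_1'\|+(\sum_i\|W_i(\alpha-\alpha')\|^2)^{1/2}$. On $\mathcal A_n$ we have $\|\log R_i(\alpha)\|\le C\log N$, and $\rho_1\le\rho_0\le Cn^{1/2}$. So $\mathcal Z$ has diameter at most $CN$.

Apply Lemma 1(a,b) at $R_i(\alpha')$, whose condition number is at most $N^{b_0+1}$. Apply Cauchy's estimate to $b$ and $M$ in (A.5). On the event $\sum_i\|\varepsilon_i\|^2\le N^2$, these show that $\Lambda$ changes by at most $1/2$ between points of $\mathcal Z$ within distance $N^{-C}$, for a large fixed $C$. This event has probability at least $1-1/N$.

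There is an $N^{-C}$-net of $\mathcal Z$ with at most $N^{C'q}$ points. Since $\delta_n\log N\to0$, a union bound in (B.12) proves the claim.

**Conclusion.** The $\alpha\alpha$ block of $\bar J$ is the identity. By (B.11), $\mathrm{pl}(\hat\beta,\hat\tau,\cdot)$ is strictly concave on $\|u_2\|\le\rho_0/2$. Its stationary point $\hat\alpha$ is therefore the unique maximizer on that ball. The ball lies in $\mathcal A_n$ because $\|\Delta_i\|\le1/2$ there. Every other point of $\mathcal A_n$ has a smaller value than $\alpha_0$. ∎

### B.4 Proof of Theorem 4

We use the following fact twice. Suppose that $B_n\ge0$, and that $Z_n$ and $Z_n-B_n+o_p(1)$ both converge to $\mathrm N(0,1)$. Then $B_n\to0$ in probability, because $\mathbb E\{\arctan Z_n-\arctan(Z_n-B_n)\}\to0$.

**The design.** Put $k=2\kappa$ and $m=k+2$, and split each cluster into two families of size $m/2$. Let the off-diagonal entries of $\log R$ be $(t_++t_-)/m$ within families and $(t_+-t_-)/m$ between them. The eigenspaces are the constants, the family contrast, and their $k$-dimensional complement. The eigenvalues are proportional to $\mathrm e^{t_+},\mathrm e^{t_-},1$ and sum to $m$.

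Write $t_\pm=\log\kappa+x\pm y$, with true value $x=y=0$. Relative to their true values, the eigenvalues are $(1-s)(1\pm r)$ and $1+s$, where
$$
1+s=\frac2{1+\mathrm e^x\cosh y},\qquad r=\tanh y,\qquad x=\log\frac{1-s}{1+s}+\tfrac12\log(1-r^2). \tag{B.13}
$$
The map $(x,y)\mapsto(s,r)$ is a bijection from $\mathbb R^2$ onto $(-1,1)^2$. At the true value, the information per cluster for $(s,r)$ is $\operatorname{diag}(m/2,1)$.

**Part (a).** Take $g=d/2$ strata of $n'=n/g$ clusters, each stratum with its own parameters $(x_l,y_l)$. Then $h_i=2d/n$ and $gm/n'\to c_*/2$.

In one stratum, let $U_+,U_-,U_0$ be the mean squares of the $\varepsilon_i$ on the three eigenspaces. They are independent, with $n'U_\pm\sim\chi^2_{n'}$ and $n'kU_0\sim\chi^2_{n'k}$. Put $a_\bullet=U_\bullet-1$ and $\eta=\max|a_\bullet|$. Then $\mathbb E\eta^2=O(1/n')$ and $\mathbb E\eta^3=O(n'^{-3/2})$. Since $g=o(n')$, $\eta$ is uniformly small over the strata with probability tending to one.

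With $\varphi(z)=z-1-\log z$, the estimator minimizes
$$
k\,\varphi\Big(\frac{U_0}{1+s}\Big)+\sum_\pm\varphi\Big(\frac{U_\pm}{(1-s)(1\pm r)}\Big).
$$
This function diverges at the boundary and is $O(\eta^2)$ at $(s,r)=(a_0,0)$. So a minimizer exists, and every minimizer has $|\hat s|+|\hat r|=O(\eta)$. The stationarity equation for $s$ is
$$
\frac{k(\hat s-a_0)(1-\hat s)}{(1+\hat s)^2}+\sum_\pm\Big\{\frac{U_\pm}{(1-\hat s)(1\pm\hat r)}-1\Big\}=0.
$$
This equation and the one for $r$ give
$$m\hat s=ka_0-a_+-a_-+O(\eta^2),\qquad \hat r=(a_+-a_-)/2+O(\eta^2),$$
with absolute constants. By (B.13),
$$
\hat x=-\frac2m(ka_0-a_+-a_-)-\frac18(a_+-a_-)^2+O(\eta^2/m+\eta^3).
$$
The standardized contrast is therefore
$$
\Big(\frac{n'm}{8g}\Big)^{1/2}\sum_l\hat x_l=Z_n-\Big(\frac{gm}{32n'}\Big)^{1/2}B_n+O_p(m^{-1}+n'^{-1/2}),\qquad B_n=\frac1g\sum_l\frac{n'(a_{l+}-a_{l-})^2}4.
$$
Here $Z_n\to\mathrm N(0,1)$ by Lyapunov's theorem, and the coefficient of $B_n$ tends to $\sqrt{c_*}/8$. The variable $B_n$ has mean one and variance $O(1/g)$. It does not tend to zero in probability, and it tends to one if $g\to\infty$. This proves (a).

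**Part (b).** Take $g=1$ and the local parameters $s=h_1\{2/(nm)\}^{1/2}$, $r=h_2n^{-1/2}$. By (B.13),
$$
(nm/8)^{1/2}x\to\zeta(h):=-h_1-\sqrt{c_*}\,h_2^2/8.
$$
These sequences therefore satisfy the boundedness requirement in (b). Taylor expansion of the three chi-square likelihoods shows that the log-likelihood ratio against $h=0$ is $h^\top X_n-\|h\|^2/2+o_p(1)$, with $X_n\to\mathrm N(0,I)$. The information for $h$ tends to $I$ at every fixed $h$.

Suppose an estimator with the stated property exists, and let $\tilde x$ be its $x$-coordinate. Under $h$, the statistic $T_n=(nm/8)^{1/2}\tilde x$ converges to $\mathrm N\{\zeta(h),\|\nabla\zeta(h)\|^2\}$. Under $h=0$, pass to a subsequence along which $(T_n,X_n)\to(T,X)$ in distribution.

By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit law under $h$ is obtained by weighting with $\exp(h^\top X-\|h\|^2/2)$. Thus
$$
\mathbb E\{T\exp(h^\top X-\|h\|^2/2)\}=\zeta(h)\quad\text{for all }h.
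$$
Differentiating at zero gives $\mathbb E(TX_1)=-1$. Since $\mathbb ET^2=\mathbb EX_1^2=1$, this forces $T=-X_1$. The left side then equals $-h_1$, which contradicts $c_*>0$.

**Part (c).** In half of the clusters take $(t_+,t_-)=(\alpha_1,0)$. In the other half take $t_\pm=\alpha_1+(k^{-1/2}\pm1)\alpha_2$. Write $\alpha=(\log\kappa+x,y)$, with true value $x=y=0$, and let $\tau_0=0$. Every cluster has condition number $\kappa$, and $h_i\le4q/n$.

Let $l_a$ be the change in the log-eigenvalue on eigenspace $a$. The large eigenspaces of the two strata have dimensions $k+1$ and $k$, and on them
$$
l_1=-\log\Big\{1+\frac{k(\mathrm e^x-1)}{3k+2}\Big\},\qquad l_2=-\log\frac{1+\mathrm e^{x+y/\sqrt k}\cosh y}2.
$$
The three remaining eigenspaces have dimension one, with changes $l_1+x$ and $l_2+x+y/\sqrt k\pm y$. Let $k_a$ be the dimension of eigenspace $a$ and $U_a$ the mean square on it. The score for $x$ is
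$$
S_x(\theta)=\frac n4\sum_ak_a\frac{\partial l_a}{\partial x}\big(U_a\mathrm e^{-\tau-l_a}-1\big), \tag{B.14}
$$
and the score for $y$ is analogous. In the coordinates $(\sqrt k\,x,y)$, differentiation gives
$$
\frac4nH_2\to\begin{pmatrix}13/36&1/4\\1/4&9/4\end{pmatrix},\qquad \frac4{n\sqrt k}J_{\alpha\tau}\to-\begin{pmatrix}5/6\\1/2\end{pmatrix},\qquad -\frac{H_2^{-1}J_{\alpha\tau}}{\sqrt k}\to\begin{pmatrix}7/3\\-1/27\end{pmatrix}.
$$
Also $\Omega_{\tau\tau}=2\sum_i\|R_i\|_F^2/N^2\asymp1/n$. Since $\Sigma$ is block diagonal, $\Omega_{xx}\asymp1/n$ and $\Omega_{yy}\asymp k/n$.

Suppose a sequence of solutions has the normal limit in (7) for all contrasts. Then $\hat\tau$ and $\hat x$ are $O_p(n^{-1/2})$. The variable $n\hat y^2/k$ is bounded in probability and does not tend to zero. Because $k^3\asymp n$,
$$l_2=-(\hat x+\hat y/\sqrt k)/2-\hat y^2/4+O_p(1/n).$$
The quantities $U_a-1$, $l_a$ and the change in $\partial l_a/\partial x$ are $O_p(n^{-1/2})$ on the two large eigenspaces, and $O_p\{(k/n)^{1/2}\}$ on the others. Expanding (B.14) in the equation $S_x(\hat\theta)=0$ gives
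$$
\{J(\hat\theta-\theta_0)\}_x=S_x(\theta_0)-nk\hat y^2/32+O_p(k).
$$
The left side is a contrast whose variance under $\Omega$ is $\operatorname{Var}\{S_x(\theta_0)\}\asymp nk$. After standardization it equals $Z_n-B_n+o_p(1)$, where $Z_n\to\mathrm N(0,1)$ and
$$B_n\asymp(k^3/n)^{1/2}\,n\hat y^2/k.$$
Since $B_n\ge0$ does not tend to zero in probability, this contrast cannot converge to $\mathrm N(0,1)$, a contradiction. ∎
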